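# An Approximation Scheme for Fully Observed Shortest Paths with Markovian Arc Costs of Bounded Ratio

Claude

*Autonomous unpublished manuscript*

We consider a vehicle crossing an $n$-node network whose arc costs are driven by independent $K$-state Markov chains, all observed in real time. The dynamic program has $nK^n$ states. We assume that every arc takes one period, that arc and waiting costs lie between 1 and $B$, and that either the network is acyclic or waiting costs no more than moving. For fixed $B$ and $\epsilon$, we give a randomized policy whose expected cost is within a factor $1+\epsilon$ of optimal. It runs in polynomial time if out-degrees are bounded, and in time $K^{O(1)}n^{O(\log\log n)}$ otherwise. No mixing condition is needed. The scheme rests on a structural result: the vehicle can commit in advance to waypoints $O(\log n)$ periods apart and monitor only nearby nodes. For acyclic networks we determine the worst-case order of the loss from such limited look-ahead. We also show that no fully polynomial scheme estimates the optimal cost from a given initial state, unless NP ⊆ BPP.

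---

A vehicle must travel from node 1 to node $n$ of a directed network. Each node $i$ carries an *environment variable* $X^i_t$, a Markov chain with at most $K$ states. In period $t$, a vehicle at $i$ either waits, at cost $C$, or traverses an arc $(i,j)$, at cost $f_{ij}(X^i_t)$. Before deciding, it observes the whole configuration $X_t=(X^1_t,\dots,X^n_t)$. Let OPT be the least expected total cost. Can the vehicle come close to OPT without examining $K^n$ configurations, and how far ahead must it look?

Psaraftis and Tsitsiklis (1993) introduced this cost structure. They solved the problem in time $O(n^2K+nK^3)$ when the network is acyclic and the vehicle sees only its own node. They left the fully observed problem open because of its state space, and suggested studying policies that monitor a limited number of nodes.

Our assumptions are as follows.

1. The chains are independent, with known transition matrices and initial distributions. This covers both a start in steady state and a start from a given configuration. The chains may be periodic, reducible or arbitrarily slow.

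2. Every arc takes one period. There are no self-loops, and node $n\ne1$ is reachable from every node. Once at $n$, the vehicle stays there at no cost.

3. The waiting cost and all values of the $f_{ij}$ lie in $[1,B]$.

4. Either the network is acyclic, or $C\le f_{ij}(e)$ for all arcs and states.

Let $\Delta$ be the largest out-degree. Our main result, Theorem 3, is that under these assumptions a $(1+\epsilon)$-optimal randomized policy can be computed and executed in time $K^{O(1)}n^{O(\log\log(\Delta+2))}$, for fixed $\epsilon$ and $B$. It rests on Theorem 2, which shows that a timetable of waypoints fixed before departure loses little. In acyclic networks, looking $R$ arcs ahead gives a relative loss $O(B\sqrt{\log(nR)/R})$, and Theorem 4 gives networks that attain this order. On grids, the look-ahead needed does not depend on $n$.

Earlier work on routing with real-time Markovian information includes information about adjacent nodes (Azaron and Kianfar 2003), state space reduction (Kim, Lewis and White 2005), and methods that restrict monitoring or otherwise simplify the dynamic program (Güner, Murat and Chinnam 2012, Levering et al. 2022). We know of no approximation scheme in this literature. Akrida et al. (2019) proved that exact solution of a related model with intermittent arcs is #P-hard. General sampling methods avoid enumerating states, but their cost is exponential in the horizon (Kearns, Mansour and Ng 2002), or is polynomial only for a fixed discount factor (Beck et al. 2023). Our horizon may be of order $n$, and there is no discounting. Chen and Goldberg (2018) overcome long horizons for optimal stopping. Pla et al. (2026) study a different kind of look-ahead, in which future transitions are revealed.

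Several of our tools have precedents. Theorem 1 extends to evolving processes Marton's (1996) transport form of Talagrand's (1995) convex distance inequality. For a single process, the coupling we use is that of Beiglböck and Zona (2025), who also analyze it with a truncated likelihood ratio. We need a weighted bound for many processes at once. Related online steering arguments appear in Etesami, Mahloujifar and Mahmoody (2020) and Haitner and Karidi-Heller (2020). Describing a path by widely spaced points is familiar from first-passage percolation (Alexander 1993). The estimator of Section 3 is a finite-horizon version of that of Beck et al.

The assumptions do restrict the applications. Assumption 3 excludes blocked arcs. Assumption 2 lets the environment affect a cost such as fuel, but not travel time, as it does in much of the literature above.

Section 1 constructs the coupling, Section 2 derives the timetables, and Section 3 gives the algorithm. Section 4 proves two lower bounds, and Section 5 discusses extensions.

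## 1. A SIMULATED ENVIRONMENT

The future positions of an optimal vehicle depend on events that have not yet occurred. To commit to those positions, our vehicle will follow a *simulated* environment $Y$. This environment is generated online and has the correct distribution, yet a chosen feature of it is known from the start. The price is that some simulated variables differ from the real ones.

Fix a finite horizon. Write $X^i$ for the whole trajectory of variable $i$, and $H$ for Shannon entropy in natural units.

**Theorem 1.** *Let $Z=\zeta(X)$ be any function of the independent trajectories $X^1,\dots,X^n$. Using private randomization, one can generate a process $Y$ with the following properties.*

a. *$Y$ has the distribution of $X$.*

b. *The value $\zeta(Y)$ is drawn before period 0, independently of $X$. The configuration $Y_t$ is generated from $X_0,\dots,X_t$.*

c. *For all nonnegative functions $w_1,\dots,w_n$,*
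$$
E\sum_i w_i(Y)\,1\{Y^i\ne X^i\}\le\Big(2H(Z)\;E\sum_i w_i(Y)^2\Big)^{1/2}. \tag{1}
$$

The horizon does not appear in (1), and the weights may depend on all of $Y$. Both facts will be essential.

**Proof.** Draw $z$ from the distribution of $Z$. Let $P$ be the law of $X$, and let $Q=P(\cdot\mid\zeta=z)$. We generate the values $Y^i_t$ one at a time, in lexicographic order of $(t,i)$. Each variable is either *intact* or *detached*, and carries a number $h_i\in(0,1]$. Initially all variables are intact and $h_i=1$.

At turn $(t,i)$, let $p$ and $q$ be the conditional distributions of this coordinate under $P$ and $Q$, given the values generated so far. Proceed as follows.

- If $i$ is intact and $X^i_t=x$, then with probability $\min\{1,q(x)/(h_ip(x))\}$ set $Y^i_t=x$ and leave $i$ intact.
- In every other case, declare $i$ detached and draw $Y^i_t$ from the distribution proportional to $(q-h_ip)^+$.
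- If the value generated is $y$, replace $h_i$ by $h_i'=\min\{1,h_ip(y)/q(y)\}$.

We claim that, given $z$ and the values generated so far, the variables are intact independently, with probabilities $h_i$. Suppose this holds before turn $(t,i)$. If $i$ is intact, its real and simulated histories agree. By independence of the chains, $X^i_t$ then has distribution $p$ given everything used so far. Therefore
$$
\Pr(Y^i_t=y,\ i\text{ intact afterward})=\min\{h_ip(y),q(y)\}.
$$
The remaining probability is $\sum_y(q(y)-h_ip(y))^+$, so
$$
\Pr(Y^i_t=y,\ i\text{ detached afterward})=(q(y)-h_ip(y))^+.
$$
Neither probability changes if we also condition on the status of the other variables. Their sum is $q(y)$, and the first divided by the sum is $h_i'$. This proves the claim. It also shows that $Y$ has law $Q$ given $z$, which yields parts a and b.

For part c, put $\phi(h)=h-1-\ln h$. This function is nonnegative and vanishes at 1, so $\phi(\min\{1,u\})\le\phi(u)$. Summing over the support of $q$,
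$$
\sum_y q(y)\phi(h_i')\le\sum_y q(y)\,\phi\Big(\frac{h_ip(y)}{q(y)}\Big)\le\phi(h_i)+\sum_y q(y)\ln\frac{q(y)}{p(y)}.
$$
By the chain rule, the expectations of the last term add up, over all turns, to the relative entropy of $Q$ with respect to $P$. This equals $-\ln\Pr(Z=z)$. Now average over $z$, and use $\phi(h)\ge(1-h)^2/2$ on $(0,1]$. The final values of the $h_i$ satisfy
$$
E\sum_i(1-h_i)^2\le2H(Z).
$$
Since $z$ is a function of $Y$, the claim gives $\Pr(Y^i\ne X^i\mid Y)\le1-h_i$. The Cauchy–Schwarz inequality now gives (1). ∎

The features that we announce in advance will have short descriptions. The next lemma bounds their entropy.

**Lemma 1.** *Let $T\ge1$ be a bounded random variable and let $\rho\ge1$. If $Z$ is a random word of length $|Z|\le T/\rho$ over an alphabet of $A$ letters, then*
$$
H(Z)\le\frac{\ln(6A\rho)}{\rho}\,ET.
$$

**Proof.** Give each word $z$, including the empty word, the weight $(2A\rho)^{-|z|}$. The total weight is $\sum_{m\ge0}(2\rho)^{-m}\le1+1/\rho$. By Gibbs' inequality, $H(Z)\le E|Z|\ln(2A\rho)+1/\rho$. The result follows because $ET\ge1$ and $2e<6$. ∎

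## 2. TIMETABLE POLICIES

Fix a positive integer $R$. A *timetable* is a sequence of nodes $u_0=1,u_1,\dots,u_m=n$, in which only the last equals $n$. It requires the vehicle to be at $u_l$ at time $lR$. Between these times the vehicle adapts freely.

Let $W_l(u,v)$ be the least expected cost for a vehicle that is placed at $u$ at time $lR$ and must be at $v$ at time $(l+1)R$. It is infinite if this is impossible. The configuration $X_{lR}$ has its unconditional distribution here. Because a timetable is deterministic, the best expected cost of meeting it is
$$
\sum_{l<m}W_l(u_l,u_{l+1}).
$$
Let $L_R$ be the minimum of this sum over all timetables. Following a simple path shows that $L_R\le Bn$. Each leg costs at least 1, so a best timetable has at most $Bn$ legs.

We say that a policy has *radius* $R$ if it only observes variables within $R$ arcs of its current position. Other variables cannot affect the rest of a leg. Hence $L_R$ is attained by a policy of radius $R$.

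Let $N_R\le n$ be the largest number of nodes reachable from one node by at most $R$ arcs, counting the node itself. Put
$$
\lambda_R=\frac{\ln(6RN_R)}{R}.
$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold.*

a. *If the network is acyclic, then $L_R\le(1+B\sqrt{2\lambda_R})\,\mathrm{OPT}$.*

b. *For $0<\epsilon\le1$ there is a number $\kappa=(2B/\epsilon)^{O(B/\epsilon)}$ with the following property. In any network where waiting costs no more than moving, $\kappa\lambda_R\le1$ implies $L_R\le(1+\epsilon)\,\mathrm{OPT}$.*

In both parts, it suffices to compare $L_R$ with the expected cost $V$ of a deterministic policy $\pi$ whose arrival time $T$ is bounded. Indeed, the private randomization of a policy can be fixed without increasing its expected cost. Switching to a simple path at time $t$ then adds at most $Bn\Pr(T>t)$, which tends to zero. Note also that $ET\le V$, by Assumption 3.

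### 2.1. Acyclic Networks

**Proof of part a.** Let $Z$ list the positions of $\pi$ at those times $R,2R,\dots$ that are less than $T$. Encode each position by its rank among the nodes within $R$ arcs of the preceding one. Lemma 1 gives
$$
H(Z)\le\lambda_R\,ET. \tag{2}
$$

Generate $Y$ as in Theorem 1, and let the vehicle make the moves that $\pi$ makes in environment $Y$. By Theorem 1b, this is an admissible randomized policy. It meets a timetable drawn independently of $X$. Conditioning on that timetable shows that its expected cost is at least $L_R$.

If its costs were charged according to $Y$, its expected cost would be $V$. Let $w_i(Y)$ be the number of times it leaves node $i$ along an arc. The real cost exceeds the simulated cost by at most
$$
B\sum_iw_i(Y)\,1\{Y^i\ne X^i\}.
$$
Acyclicity gives $w_i\le1$, so $\sum_iw_i^2\le T$. By (1) and (2),
$$
L_R\le V+B\sqrt{2\lambda_R}\,ET\le(1+B\sqrt{2\lambda_R})\,V.\qquad∎
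$$

### 2.2. Networks With Cycles

With cycles, one detached variable may be charged many times. We will replace the loops through frequently visited nodes by waiting. The vehicle must know these loops in advance, so we include them in $Z$.

**Proof of part b.** Put $\delta=\epsilon/(6B)$ and $J=\lceil1/\delta\rceil$. Let $a_0=1$, and let $a_{j+1}$ be the least integer $b>\max\{a_j,2\}$ with $a_j\ln b\le\delta^2b$. Writing $x=a_j/\delta^2$, we have $a_{j+1}\le3x\ln x$. It follows that $\ln a_J=O(\delta^{-1}\ln\delta^{-1})$. Set $\kappa=a_J/\delta^2$.

Let $\gamma_0,\dots,\gamma_T$ be the positions of $\pi$, and let $v_i$ count the periods $t<T$ with $\gamma_t=i$. The intervals $(a_j,a_{j+1}]$ are disjoint and $\sum_iv_i=T$. Hence, for some $j<J$, the pair $(a,b)=(a_j,a_{j+1})$ satisfies
$$
E\sum_{i:\,a<v_i\le b}v_i\le\delta\,ET. \tag{3}
$$
Call node $i$ *intermediate* if $a<v_i\le b$, and *frequent* if $v_i>b$.

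Scan the path from $t=0$. If $\gamma_t$ is frequent and its last occurrence is at time $t'>t$, mark periods $t,\dots,t'-1$ as *idle* and resume at $t'$. Otherwise, pass to $t+1$. Let $\gamma'$ be the path that waits in idle periods and copies $\gamma$ in the others. It is feasible and also arrives at time $T$. It spends at most one nonidle period at each frequent node.

Let $Z_1$ list the positions of $\gamma'$ at the positive multiples of $R$ less than $T$. As before, $H(Z_1)\le\lambda_RET$. Let $Z_2$ be the list of idle intervals. Each frequent node creates at most one interval, so there are at most $2T/b$ endpoints, all in $[0,T]$.

Starting from 0, encode each gap $g$ between successive endpoints by $\lfloor g/b\rfloor$ copies of a special letter, followed by the letter $g\bmod b$. This gives a word of length at most $3T/b$ over $b+1$ letters. Since $b\ge3$, Lemma 1 yields
$$
H(Z_2)\le\frac3b\ln\big(2b(b+1)\big)\,ET\le\frac{9\ln b}{b}\,ET.
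$$
For $Z=(Z_1,Z_2)$, our choices of $b$ and $\kappa$ give
$$
aH(Z)\le10\,\delta^2\,ET. \tag{4}
$$

Apply Theorem 1 to this $Z$. The vehicle waits in the announced idle periods, and otherwise does what $\pi$ does in environment $Y$. It thus follows $\gamma'(Y)$ and meets a timetable drawn independently of $X$. Its expected cost is again at least $L_R$.

We compare this cost with that of $\pi$ in $Y$. An idle period costs $C$, which by hypothesis is no more than $\pi$ pays in that period. By (3), nonidle periods at intermediate nodes add at most $B\delta\,ET$ in expectation. Set $w_i=0$ for these nodes. For every other node, let $w_i$ count the nonidle periods spent there before arrival. Then $w_i\le a$, so $\sum_iw_i^2\le aT$. By (1) and (4),
$$
L_R\le V+B\delta\,ET+B\sqrt{20}\,\delta\,ET\le(1+\epsilon)V.\qquad∎
$$

## 3. THE APPROXIMATION SCHEME

Theorem 2 reduces the horizon to $R=O(\log n)$. This alone does not shrink the state space, since even with $\Delta=2$ a leg may involve most of the variables. We therefore solve the legs by sampling.

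### 3.1. An Individual Leg

Fix a leg $l$ and a target $v$, and measure time $s=0,\dots,R$ from the start of the leg. Let $F_s$ be the set of nodes from which a vehicle at time $s$ can be at $v$ at time $R$. For $i\in F_s$, let $J_s(i)$ be its possible next positions in $F_{s+1}$. There are at most $\Delta+1$ of them. Write $c_{ij}(x)$ for the cost of the move from $i$ to $j$ in configuration $x$, with $c_{ii}=C$ for $i\ne n$ and $c_{nn}=0$. For a vector $g$ indexed by $F_{s+1}$, define
$$
\Phi_s(x,g)_i=\min_{j\in J_s(i)}\{c_{ij}(x)+g_j\}.
$$

Let $G_s(x)_i$ be the optimal expected cost from node $i$ at time $s$, given configuration $x$ at time $s-1$. Then
$$
G_R=0,\qquad G_s(x)=E\,\Phi_s\big(X',G_{s+1}(X')\big), \tag{5}
$$
where $X'$ results from one transition out of $x$. For $s=0$ we ignore $x$ and draw $X'$ from the distribution of $X_{lR}$, a product of easily computed marginals. Thus $(G_0)_u=W_l(u,v)$.

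Following Beck et al., define random estimates $\hat G^k_s(x)$ recursively. If $k=0$ or $s=R$, the estimate is zero. Otherwise,
$$
\hat G^k_s(x)=\sum_{m=0}^{k-1}\big(\text{average of }16^{k-m}\text{ independent copies of }\xi_m\big),
$$
where $\xi_0=\Phi_s(X',\hat G^0_{s+1}(X'))$ and, for $m\ge1$,
$$
\xi_m=\Phi_s\big(X',\hat G^m_{s+1}(X')\big)-\Phi_s\big(X',\hat G^{m-1}_{s+1}(X')\big).
$$
Both terms of one copy use the same $X'$. Put $r=2+\ln(\Delta+1)$, and write $\|\xi\|_r=(E|\xi|^r)^{1/r}$.

**Lemma 2.** *Computing $\hat G^k_s(x)$ takes at most $64^k$ recursive calls, and for all $x$ and $i\in F_s$,*
$$
\|\hat G^k_s(x)_i-G_s(x)_i\|_r\le BR\,(24\sqrt r)^{R-s}\,2^{-k}.
$$

**Proof.** The count follows by induction, since $1+2\sum_{m<k}16^{k-m}64^m\le64^k$ for $k\ge1$.

The error bound is clear for $s=R$. It holds for $k=0$ because $0\le G_s\le BR$. Suppose that the errors at time $s+1$ are at most $U2^{-m}$ for every $m$, where $U=BR(24\sqrt r)^{R-s-1}$.

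The maximum of $\Delta+1$ absolute errors has norm at most $(\Delta+1)^{1/r}\le3$ times the largest of their norms. Hence replacing $G_{s+1}$ by $\hat G^m_{s+1}$ changes a coordinate of $\Phi_s$ by at most $3U2^{-m}$ in norm. Each coordinate of $\xi_m$ therefore has norm at most $9U2^{-m}$. This is also true for $m=0$, since $0\le\xi_0\le B$.

The expectations of the $\xi_m$ telescope, so the bias of $\hat G^k_s$ is at most $6U2^{-k}$. By symmetrization and Khintchine's inequality, the average of $M$ independent copies of a variable $\xi$ differs from $E\xi$ by at most $2\sqrt{r/M}\,\|\xi\|_r$ in norm. The total error is thus at most
$$
6U2^{-k}+\sum_{m<k}2\sqrt r\,4^{m-k}\cdot9U2^{-m}\le24\sqrt r\,U2^{-k}.\qquad∎
$$

### 3.2. The Entire Network

**Timetable Procedure (TT)**

STEP 1. **(Choose the leg length)**
If the network is acyclic, set $\kappa=8B^2/\epsilon^2$. Otherwise take $\kappa$ from Theorem 2b, for accuracy $\epsilon/2$. Let $R$ be the least positive integer with $\kappa\lambda_R\le1$.

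STEP 2. **(Choose the accuracy)**
Set $M=\lceil Bn\rceil$ and $\eta=\epsilon/[2M(2n^2+6R)]$. Let $k$ be the least integer with $BR(24\sqrt r)^R2^{-k}\le\eta$.

STEP 3. **(Price the legs)**
For all $l<M$ and all feasible pairs $(u,v)$, estimate $W_l(u,v)$ by $(\hat G^k_0)_u$.

STEP 4. **(Fix the timetable)**
Find a timetable with at most $M$ legs and least estimated cost $\hat L$. This is a deterministic shortest path problem on the pairs $(l,u)$.

STEP 5. **(Travel)**
At time $s$ of a leg, at node $i$ and in configuration $x$, compute a fresh estimate $\hat G^k_{s+1}(x)$. Move to the $j\in J_s(i)$ that minimizes $c_{ij}(x)+\hat G^k_{s+1}(x)_j$.

We count arithmetic operations and draws from explicit finite distributions. Expectations include the procedure's own randomization.

**Theorem 3.** *Suppose that Assumptions 1–4 hold, and let $0<\epsilon\le1$.*

a. *The expected cost of TT is at most $(1+\epsilon)\,\mathrm{OPT}$, and $E|\hat L-\mathrm{OPT}|\le\epsilon\,\mathrm{OPT}$.*

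b. *The policy has radius $R\le\lceil2\kappa\ln(12\kappa n)\rceil$.*

c. *The total work is at most $(24\sqrt r)^{6R}$ times a fixed polynomial in $n,K,B,R$ and $1/\epsilon$. For fixed $\epsilon$ and $B$ this is*
$$
K^{O(1)}\,n^{O(\log\log(\Delta+2))},
$$
*which is polynomial when $\Delta$ is bounded.*

**Proof.** By Theorem 2, $\mathrm{OPT}\le L_R\le(1+\epsilon/2)\,\mathrm{OPT}$. Let $S$ be the sum of the absolute errors in Step 3. Lemma 2 gives $ES\le Mn^2\eta\le\epsilon/2$. We have $|\hat L-L_R|\le S$, and the true value of the chosen timetable is at most $L_R+2S$. This timetable is independent of the environment.

In Step 5, the true value $c_{ij}(x)+G_{s+1}(x)_j$ of the chosen move exceeds the minimum by at most twice the largest error over $J_s(i)$. Given the past, this excess has expectation at most $6\eta$. By (5), the expected excesses add up to the expected loss on the legs. There are at most $MR$ periods, so the expected cost is at most
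$$
L_R+2Mn^2\eta+6MR\eta=L_R+\epsilon/2.
$$
Since $\mathrm{OPT}\ge1$, part a follows.

The estimates needed in Step 5 involve only variables within $R$ arcs of the vehicle. The inequality $\ln R\le R/(2\kappa)+\ln(2\kappa)$ shows that every $R\ge2\kappa\ln(12\kappa n)$ satisfies $\kappa\lambda_R\le1$. This proves part b.

Finally, TT computes at most $M(n^2+R)$ estimates. Each takes at most $64^k\le(2BR/\eta)^6(24\sqrt r)^{6R}$ calls, with polynomial work per call. This proves part c. ∎

Suppose in addition that $N_R$ is bounded by a fixed polynomial in $R$, as it is for subnetworks of a grid of fixed dimension. Then Step 1 returns an $R$ that is bounded independently of $n$. A constant look-ahead suffices, and the running time is a polynomial whose degree depends on neither $\epsilon$ nor $B$.

## 4. LOWER BOUNDS

### 4.1. Logarithmic Look-Ahead Is Necessary

**Theorem 4.** *For all integers $R\ge d\ge1$, there is an acyclic instance with $n=(2R+1)2^d$, $\Delta=B=K=2$, and ergodic chains in steady state, on which every policy of radius $R$ has expected cost at least*
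$$
\Big(1+\frac1{32}\sqrt{d/R}\Big)\mathrm{OPT}.
$$

When $2^d\ge2R+1$, we have $\ln(6Rn)=O(d)$. In that range, Theorem 2a is sharp up to a constant factor.

**Proof.** Take a complete binary tree of depth $d$ rooted at node 1. Join each leaf to node $n$ by its own corridor of $2R$ arcs. Each of the last $R$ arcs of a corridor costs $(3+X^i_t)/2$, where $X^i$ is a stationary chain on $\{-1,1\}$ that changes sign with a small probability $\alpha\le1/R$. All other arcs, and waiting, cost 1.

A policy of radius $R$ reaches a leaf before it can act on any random cost. At that moment, the sum of the current costs of the remaining arcs has expectation $5R/2$. One transition of the environment lowers this sum by at most $R\alpha$ in conditional expectation. A period of waiting costs at least that much, and only $2R$ other periods remain. The policy therefore costs at least $d+5R/2-2R^2\alpha$.

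A fully informed vehicle can go directly through the corridor that is cheapest at time 0. Each variable changes during the trip with probability at most $3R\alpha$. Hence
$$
\mathrm{OPT}\le d+5R/2-\mu/2+3R^2\alpha,
$$
where $\mu$ is the expected maximum of $2^d$ independent sums of $R$ random signs.

To bound $\mu$, take $d$ pairs of independent blocks of $m=\lfloor R/d\rfloor$ signs. Form $2^d$ sums by choosing one block from each pair and adding $R-dm$ common signs. Decreasing events of independent variables are positively correlated (Harris' inequality). So the maximum of these sums is stochastically smaller than the maximum of independent ones. By its second and fourth moments, a sum of $2m$ signs has expected absolute value at least $\sqrt{2m/3}$. Thus
$$
\mu\ge\frac d2\sqrt{2m/3}\ge\sqrt{Rd/12}.
$$
For small enough $\alpha$, the two costs differ by at least $\sqrt{Rd}/8$. Since $\mathrm{OPT}\le4R$, the result follows. ∎

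### 4.2. No Fully Polynomial Scheme

**Theorem 5.** *Unless NP ⊆ BPP, no randomized algorithm estimates OPT to relative error $\epsilon$, with probability at least $2/3$, in time polynomial in the input size and $1/\epsilon$. This holds for acyclic instances with $\Delta=B=2$, a given initial configuration, and $K$ part of the input.*

**Proof.** Consider CNF formulas in $m$ variables, with at most three literals per clause, at most three occurrences per variable, and at most one satisfying assignment. By Valiant and Vazirani (1986) and the standard parsimonious reductions, a randomized polynomial test of satisfiability for these formulas implies NP ⊆ BPP.

Choose a prime $q$ between $12m$ and $24m$. Over $\mathbb F_q$, let $g$ be the product of the polynomials that indicate satisfaction of the clauses. It has degree at most three in each variable. We use the sum-check protocol of Lund et al. (1992) for the claim that $g$ sums to $s_0=0$ over $\{0,1\}^m$.

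In round $k$, a prover names a polynomial $P_k$ of degree at most three with $P_k(0)+P_k(1)=s_{k-1}$. A uniform challenge $r_k\in\mathbb F_q$ is then revealed, and $s_k=P_k(r_k)$. The verifier accepts if $s_m=g(r_1,\dots,r_m)$. If the formula is unsatisfiable, the honest prover is accepted for all challenges. Otherwise, every prover is accepted with probability at most $3m/q\le1/4$.

A verifier that may reread the challenges can evaluate $g$ clause by clause, storing only a constant number of field elements. Its configurations form a layered network of polynomial size. The vehicle chooses each $P_k$. At each reading of $r_k$, it also chooses an alleged value $b$ and passes through a *read node* labeled $(k,b)$. We implement choices by binary trees, and pad the network so that all paths make the same $L$ readings at the same times. Let $t_k$ be the time at which the first choice of a value for $r_k$ begins. By then $P_k$ is fixed.

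For each $(k,b)$, add an *exit node*. Its variable counts up to time $t_k$, then takes a uniform value $U_{kb}\in\{1,\dots,Q\}$ and keeps it, where $Q=4mq^2$. Its arc to $n$ costs $1+U_{kb}/(2Q)$, or 1 before time $t_k$. Define $r_k$ as the $b$ that minimizes $U_{kb}$, with ties broken at random. Then $r_k$ is uniform and independent of everything before time $t_k$. The probability of any tie is at most $1/4$.

Give every read node labeled $(k,b)$ a side road to exit $(k,b)$. The variable of the read node is drawn afresh in each period. It selects the side road with probability $\beta=1/(2L)$, and the main road otherwise. The selected arc costs 1 and the other costs 2.

Pad the network so that all exits and final verifier configurations are at the same depth $\Lambda$. Join the final configurations to $n$, at cost $1+\theta$ if they reject, where $\theta=\beta/(2Q)$. All remaining arcs, and waiting, cost 1.

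Every trip costs $\Lambda+1$ plus a surcharge. Waiting or taking an unselected arc incurs a surcharge of at least 1. Avoiding both keeps it at most $1/2$. We may therefore consider only policies that avoid both.

Condition such a policy on never being diverted to a side road. The draws at read nodes are fresh, so this defines a randomized prover and leaves the law of the $U_{kb}$ unchanged. If $(k_j,b_j)$ is this prover's $j$th reading, the expected cost of the policy is
$$
\Lambda+1+\theta\sum_{j=1}^L(1-\beta)^{j-1}E\,U_{k_jb_j}+\theta(1-\beta)^L\Pr(\text{reject}).
$$
Let $\sigma$ be this expression with $\min_bU_{k_jb}$ in place of $U_{k_jb_j}$ and with the last term omitted. It can be computed in polynomial time, and $\sigma\le\Lambda+2$.

If the formula is unsatisfiable, the honest prover gives $\mathrm{OPT}=\sigma$. If it is satisfiable, then with probability at least $1/2$ the prover is rejected or alleges a value whose $U_{kb}$ exceeds the minimum by at least 1. Since $(1-\beta)^L\ge1/2$, we obtain $\mathrm{OPT}\ge\sigma+\theta/4$. An inverse polynomial $\epsilon$ separates the two cases. ∎

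## 5. CONCLUSIONS AND POSSIBLE EXTENSIONS

Under Assumptions 1–4, the exponential state space of the fully observed problem does not prevent near-optimal routing. Adaptation is needed only over $O(\log n)$ periods, and the rest of the plan is a deterministic shortest path. For bounded out-degree and cost ratio, the problem has a randomized polynomial-time approximation scheme. Its optimal cost has no fully polynomial one unless NP ⊆ BPP. The exponents in our scheme are large, and we make no claim of practical speed.

We close with three extensions that follow from the same proofs, and with the questions that remain.

1. *Spatial dependence.* Let the costs of the arcs out of $i$ depend on a set $S(i)$ of at most $D$ independent variables, with each variable in at most $D$ of these sets. In (1), give variable $j$ the weight $\sum_{i:\,j\in S(i)}w_i$. The squares of these weights sum to at most $D^2\sum_iw_i^2$. Theorems 2 and 3 then hold with $BD$ in place of $B$, where observing a node means observing $S(i)$.

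2. *Fixed travel times.* Suppose arc $(i,j)$ takes a fixed number $\tau_{ij}$ of periods, and $f_{ij}\ge C\tau_{ij}$. Subdivide it by nodes at which waiting is forbidden. Charge $C$ on each piece but the first, and the remainder on the first. The proofs apply if the new nodes are given weight zero and are never classed as frequent.

3. *Time dependence and time windows.* The transition matrices and arc costs may vary with the period, since time homogeneity was never used. Moreover, the vehicle of Section 2 arrives exactly when the simulated one does. Theorem 2 therefore remains true under a feasible deadline and any nonnegative penalty on the arrival time.

4. *Open cases.* We have not removed the factor $\log\log(\Delta+2)$ from the exponent, nor the exponential dependence of $\kappa$ on $1/\epsilon$ in networks with cycles. Travel times that depend on the environment seem to need a new idea, because one detached variable would put the real and simulated vehicles on different clocks.
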